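# The Price of Discounting without a Clock in Risk-sensitive Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a prospect map is applied to conventionally discounted rewards, optimal policies depend on time. We determine how much is lost, in the worst case over finite Markov decision processes, by the best deterministic policy with $m$ memory states. The discount factor is $\alpha$, and returns are scaled to $[0,1]$. If $m\to\infty$ and $m(1-\alpha)\to0$, the loss for risk-averse (concave) maps converges to
$$1-\int_0^\infty\frac{e^{-t}}{1+t}\,dt=0.4036\ldots$$
The limit is the same for exponential utility with any fixed coefficient of risk aversion. For arbitrary prospect maps it is a strictly larger constant below $0.553$, which we characterize by an integral equation. The loss vanishes if $m(1-\alpha)\to\infty$. For risk-averse maps with optimal value $v$, we also show that the stationary policy obtained from the discount scheme of Shen, Grünewälder and Obermayer secures $v^2/2$, and in general no more. The best guarantee for deterministic stationary policies is of order $v^{3/2}$.

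## 1 Introduction

Think of a plant whose owner is averse to risk in its discounted profit. A gamble that she refuses today becomes acceptable later, because discounting shrinks the stakes. The best operating rule therefore changes with the date, although the plant does not. The rules that are computed or learned in practice usually do not know the date. The owner would like to know what this costs her.

Shen, Grünewälder and Obermayer [10] model risk in *Markov decision processes* (MDPs) by *prospect maps*, which need be neither homogeneous nor concave. They consider two ways to discount. The conventional criterion $D_\alpha$ discounts the rewards inside the maps and may have no stationary optimal policy. Their own criterion $J_\alpha$ discounts the output of each map and always has one. The two criteria agree for positively homogeneous maps. For other maps, [10] does not estimate what is given up by passing from $D_\alpha$ to $J_\alpha$.

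Most of what is known concerns exponential utility. Jaquette [6] and Chung and Sobel [2] showed that optimal policies may have to be non-stationary, although they can be chosen ultimately stationary; see [1] for a recent proof. Hau et al. [5] bound the loss of a policy that counts a given number of steps and then turns risk-neutral. The time-homogeneous recursion for this utility goes back to Porteus [9]. Thoppe et al. [11] ask how it is related to the conventional criterion. They prove that it gives a lower bound on the conventional value of each stationary policy, that its optimal policy need not be the best stationary one, and that the optimal values agree asymptotically in uniformly absorbing models. A bound on the discrepancy that grows with the horizon appears in [7]. We know of no earlier result that identifies the worst-case loss.

We ask how far *any* replacement for $J_\alpha$ could go, even if the resulting policy may have a large finite memory. Our contributions, for finite MDPs, deterministic policies and returns in $[0,1]$, are as follows.

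1. For risk-averse maps we construct a policy with $m$ memory states that loses at most $1-\delta+(1+2\log m)/m$, where $\delta=0.5963\ldots$ is the Euler–Gompertz constant. The bound does not depend on the MDP, the map or the discount factor.
2. We give examples with two actions and exponential utility in which every policy with $o(1/(1-\alpha))$ memory states loses at least $1-\delta-o(1)$.
3. We prove matching bounds, with a larger constant, for all prospect maps. These include mixed risk-preferences.
4. For risk-averse maps with optimal value $v$, the $J_\alpha$-optimal policy secures $v^2/2$, which is sharp. Its worst-case loss is thus $1/2$. Another stationary policy secures $v^{3/2}/6$, and the exponent $3/2$ is optimal.

In particular, the loss $1/2$ of the scheme in [10] can be lowered towards $0.4036\ldots$, and no further until the memory is comparable to the horizon $1/(1-\alpha)$. We do not determine the exact additive constant for stationary policies, or for the class of purely risk-seeking maps.

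Sec. 2 fixes the notation, and Sec. 3 defines the constants and states the main theorem. The upper bounds are proved in Sec. 4 and the lower bounds in Sec. 5. Sec. 6 treats stationary policies.

## 2 Setup

### 2.1 Markov Decision Processes and Prospect Maps

Let $\mathbf X$ and $\mathbf A$ be finite sets of states and actions, let $r:\mathbf X\times\mathbf A\to[0,1]$ be the reward, and let $\alpha\in(0,1)$. We write
$$h:=\log(1/\alpha)\ge1-\alpha,\qquad z_+:=\max(z,0).$$

**Definition 2.1** ([10]). *A* prospect map *is a family of functions $R(\cdot|x,a):\mathbb R^{\mathbf X}\to\mathbb R$ that are monotone, vanish at $0$, and satisfy $R(w+c|x,a)=R(w|x,a)+c$ for constants $c$. It is* risk-averse *if every $R(\cdot|x,a)$ is concave.*

The axioms imply $\min w\le R(w|x,a)\le\max w$ and $R(w|x,a)-R(w'|x,a)\le\max(w-w')$. The main example is the *entropic map* of a transition model $Q$,
$$R(w|x,a)=\frac1\lambda\log\sum_yQ(y|x,a)e^{\lambda w(y)},\tag{1}$$
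which is risk-averse for $\lambda<0$.

We multiply rewards by $1-\alpha$, so that discounted returns lie in $[0,1]$. This is only a change of units. Scaling rewards by $\kappa>0$ turns $R$ into $w\mapsto\kappa R(w/\kappa)$, which preserves the axioms and concavity, and turns $\lambda$ into $\lambda/\kappa$.

### 2.2 Policies and Discounted Prospects

**Definition 2.2.** *A* policy *$\pi$ consists of a set of memory states, an initial memory state $\mu_0$, and a map $(\mu,x)\mapsto(a,\mu')$ that selects the action and the next memory state. The set of policies with at most $m$ memory states is denoted by $\Pi_m$.*

All policies are thus deterministic. Those in $\Pi_1$ are the stationary ones. A Markov policy uses the memory set $\mathbb N$ as a clock.

The values of $\pi$ are the unique solution of
$$U^\pi_n(\mu,x)=(1-\alpha)\alpha^nr(x,a)+R\big(U^\pi_{n+1}(\mu',\cdot)\,|\,x,a\big),\qquad0\le U_n^\pi\le\alpha^n,\tag{2}$$
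where $(a,\mu')$ is the choice of $\pi$ at $(\mu,x)$. Indeed, truncations of Eq. 2 at any two times after $N$ differ by at most $\alpha^N$. The conventional criterion is $D_\alpha(x,\pi):=U_0^\pi(\mu_0,x)$. For the map in Eq. 1 it equals $\lambda^{-1}\log\mathbb E^\pi_xe^{\lambda Z}$, where $Z:=(1-\alpha)\sum_n\alpha^nr(X_n,A_n)$.

By backward induction, the optimal value is $D^*_\alpha=U_0$, where
$$U_n(x)=\max_a\big\{(1-\alpha)\alpha^nr(x,a)+R(U_{n+1}|x,a)\big\},\qquad0\le U_n\le\alpha^n.\tag{3}$$
It is attained by the Markov policy that plays the maximizers.

The discount scheme of [10] leads instead to the fixed point of a contraction,
$$J^*_\alpha(x)=\max_a\big\{(1-\alpha)r(x,a)+\alpha R(J^*_\alpha|x,a)\big\}.\tag{4}$$
We write $f_J$ for a stationary policy that attains this maximum.

### 2.3 Two Inequalities

**Lemma 2.1.** *Let $\pi\in\Pi_m$. Suppose that functions $W_n$ satisfy $\limsup_n\max W_n\le0$ and*
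$$W_n(\mu,x)\le(1-\alpha)\alpha^nr(x,a)+R\big(W_{n+1}(\mu',\cdot)\,|\,x,a\big)$$
*for all $n,\mu,x$, with $(a,\mu')$ chosen by $\pi$. Then $D_\alpha(x,\pi)\ge W_0(\mu_0,x)$.*

*Proof.* The sequence $\max(W_n-U_n^\pi)$ is nondecreasing, and its upper limit is at most $0$. □

**Lemma 2.2.** *The inequality $\psi(R(w|x,a))\le R(\psi\circ w|x,a)$ holds*

*(i) for risk-averse $R$, if $\psi$ is convex, nondecreasing and 1-Lipschitz on an interval containing the values of $w$;*

*(ii) for every $R$, if $\psi(y)=(y-c)_+$.*

*Proof.* (i) A supporting line of $\psi$ at $R(w|x,a)$ can be chosen with slope $\kappa\in[0,1]$. Concavity and $R(0|x,a)=0$ give $R(\kappa w|x,a)\ge\kappa R(w|x,a)$, and the claim follows from the axioms. (ii) Apply monotonicity to $\psi\circ w\ge w-c$ and to $\psi\circ w\ge0$. □

## 3 The Price of Bounded Memory

We treat two cases in parallel. In **case A** the maps are risk-averse. In **case M** they are arbitrary, so that risk-preferences may be mixed.

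**Definition 3.1.** *The* price of $m$ memory states *is*
$$P(\alpha,m):=\sup\Big\{D^*_\alpha(x)-\max_{\pi\in\Pi_m}D_\alpha(x,\pi)\Big\},$$
*where the supremum runs over all finite MDPs, initial states and prospect maps of the given case. We write $P_A$ or $P_M$ to name the case.*

### 3.1 The Balance Equation

For $t\ge0$ and $0\le b\le e^{-t}$, put
$$\Lambda_A(t,b):=b(1+t),\qquad\Lambda_M(t,b):=\int_0^\infty\min\big\{b,\,(e^{-s}-e^{-t}+b)_+\big\}\,ds.$$
With $\Lambda=\Lambda_A$ or $\Lambda_M$, we look for a continuous function $b$ such that $0\le b(t)\le e^{-t}$ and
$$c(t):=\int_t^\infty\big(e^{-s}-b(s)\big)\,ds=\Lambda(t,b(t))\qquad\text{for all }t\ge0.\tag{5}$$
Given a solution, we define
$$p:=\int_0^\infty b(t)\,dt=1-c(0).$$

Eq. 5 has a simple meaning in the examples of Sec. 5, where step $n$ corresponds to time $t=nh$. A policy with a clock passes through a sequence of stages and earns at rate $e^{-t}$. The part $b(t)$ is paid for waiting, and the rest for advancing. A policy without a clock either rushes and forfeits the pay for waiting, or remains at some stage $t$ forever. There it earns $\Lambda(t,b(t))$ in place of $c(t)$. Eq. 5 makes all these options equally bad.

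**Proposition 3.1.** *In case A, Eq. 5 is solved by the decreasing function*
$$b(t)=\int_t^\infty\frac{e^{-s}}{1+s}\,ds,\qquad\text{so that}\qquad p_A=1-\delta,\quad\delta:=\int_0^\infty\frac{e^{-s}}{1+s}\,ds.$$
*In case M it has a unique solution. This solution is nonincreasing, and*
$$1-\delta<p_M\le(1+1/e)(1-\delta)<0.553.$$

*Proof.* In case A, both sides of Eq. 5 have derivative $b(t)-e^{-t}$ and vanish at infinity.

In case M, let $E(\omega):=\omega(1-\log\omega)$, an increasing homeomorphism of $[0,1]$. Integration gives
$$\Lambda_M(t,b)=E(e^{-t})-E(e^{-t}-b).\tag{6}$$
For $c\ge0$ put $\Phi(t,c):=E^{-1}\big((E(e^{-t})-c)_+\big)\in[0,e^{-t}]$. Consider the functions $c$ on $[0,\infty]$ with $c(\infty)=0$ and $0\le c(t)-c(t')\le e^{-t}-e^{-t'}$ for $t<t'$. They form a compact convex set, which the map $c\mapsto\int_t^\infty\Phi(s,c(s))\,ds$ sends continuously into itself. Schauder's theorem gives a fixed point $c$.

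If $c(t)>E(e^{-t})$ for some $t$, then $c$ stays constant and positive from $t$ on, which is impossible. Hence $b(t):=e^{-t}-\Phi(t,c(t))$ solves Eq. 5. Conversely, every solution gives a fixed point. Since $\Phi$ is nonincreasing in $c$, the squared difference of two fixed points is nondecreasing in $t$. It vanishes at infinity, which proves uniqueness.

The function $\Lambda_M$ is nondecreasing in $t$ and strictly increasing in $b$, while $c$ is nonincreasing. Therefore $b$ is nonincreasing.

Finally, let $\omega:=e^{-t}-b(t)$. By Eq. 6,
$$(1+t)b(t)-c(t)=\omega\log(e^{-t}/\omega)\in[0,e^{-t-1}].$$
Integrating the derivative of $c(t)/(1+t)$ yields
$$p_M=1-\delta+\int_0^\infty\frac{\omega\log(e^{-t}/\omega)}{(1+t)^2}\,dt.$$
The upper bound follows from $\int_0^\infty e^{-t}(1+t)^{-2}dt=1-\delta$. In particular $0<c(0)<1$, so $0<b(0)<1$. The integrand is thus positive near $0$, which gives the strict lower bound. □

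### 3.2 Main Result

**Theorem 3.1.** *Let $(P,p)$ be $(P_A,p_A)$ or $(P_M,p_M)$.*

*(i) For all $\alpha$ and $m$,*
$$P(\alpha,m)\le\min\Big\{\alpha^m,\ p+\frac{1+2\log m}{m}\Big\}.$$

*(ii) If $mh\le1/4$, then*
$$P(\alpha,m)\ge p-\sqrt{mh}\,\Big(11+\log\frac1{mh}\Big).$$
*This remains true if the supremum is restricted to two actions and entropic maps. In case A the parameter $\lambda$ is negative. In case M its sign depends on the state and the action.*

**Corollary 3.1.** *If $m\to\infty$ and $m(1-\alpha)\to0$, then $P_A(\alpha,m)\to1-\delta$ and $P_M(\alpha,m)\to p_M$. The first limit is unchanged if we admit only the entropic map with one fixed parameter $\lambda_0<0$, applied to the unscaled return $\sum_n\alpha^nr(X_n,A_n)$. If $m(1-\alpha)\to\infty$, both prices tend to $0$.*

## 4 Policies with Bounded Memory

This section proves Theorem 3.1(i). Fix $\eta>0$, and write
$$t_k:=k\eta,\qquad\sigma_k:=e^{-t_k},\qquad b_k:=b(t_k),\qquad c_k:=c(t_k).\tag{7}$$

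**Value iteration.** We compute functions $V_m,\ldots,V_0$ as follows.

1. Set $V_m:=0$.
2. For $k=m-1,\ldots,0$, solve
$$V_k(x)=\min\Big\{c_k,\ \max\Big\{V_{k+1}(x),\ \max_a\big[h(\sigma_kr(x,a)-b_k)+R(V_k|x,a)\big]\Big\}\Big\}\tag{8}$$
by iteration from $0$.

The right-hand side of Eq. 8 is a monotone continuous self-map of $[0,c_k]^{\mathbf X}$, so the iteration increases to a solution. Since $c_k\ge c_{k+1}$, we have $V_0\ge V_1\ge\cdots\ge V_m=0$.

The innermost maximum is the average prospect operator of [10], with a prescribed gain $hb_k$ subtracted. Because of the cap $c_k$, no recurrence assumption is needed.

**The policy.** The policy $\hat\pi\in\Pi_m$ has memory states $0,\ldots,m-1$ and starts with memory $0$. Suppose it has memory $k$ in state $x$.

- If $V_k(x)=0$, it plays any action and keeps its memory.
- Otherwise, let $j$ be the largest index with $V_j(x)=V_k(x)$. Then $k\le j<m$ and $V_j(x)>V_{j+1}(x)$. By Eq. 8, some action $a$ satisfies
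$$V_j(x)\le h(\sigma_jr(x,a)-b_j)+R(V_j|x,a).\tag{9}$$
The policy plays $a$ and moves to memory $j$.

We first show that $V_0$ is large, and then that $\hat\pi$ secures $V_0$.

**Lemma 4.1.** $V_0\ge D^*_\alpha-p-h-\eta-e^{-m\eta}$.

*Proof.* Let $k(n):=\min\{m,\lfloor nh/\eta\rfloor\}$ and
$$L_n:=e^{-m\eta}+\sum_{i\ge n,\ k(i)<m}hb_{k(i)}.$$
We prove $U_n-L_n\le V_{k(n)}$ by backward induction. If $k(n)=m$, this holds because $U_n\le e^{-nh}\le e^{-m\eta}$.

Now let $k=k(n)<m$. Since $b$ is nonincreasing and $b(t)\le e^{-t}$, we have $L_n\ge\int_{nh}^\infty b$. Hence
$$U_n-L_n\le c(nh)\le c_k.$$
Moreover $(1-\alpha)\alpha^n\le h\sigma_k$, and $U_{n+1}-L_{n+1}\le V_{k(n+1)}\le V_k$ by induction. Eq. 3 therefore gives
$$U_n(x)-L_n\le\max_a\big[h(\sigma_kr(x,a)-b_k)+R(V_k|x,a)\big].$$
These two bounds and Eq. 8 complete the induction.

For $s\in[ih,(i+1)h]$ with $k(i)<m$ we have $t_{k(i)}\ge(s-h-\eta)_+$. Thus
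$$L_0\le e^{-m\eta}+\int_0^\infty b\big((s-h-\eta)_+\big)\,ds\le e^{-m\eta}+h+\eta+p.\qquad\square$$

With memory $k$, the policy acts as though the time were $t_k$, whereas the true time $\tau$ may be much earlier or much later. The next lemma converts a nominal value $y$ into an amount $G_k(\tau,y)$ that can be secured at time $\tau$.

**Lemma 4.2.** *There are functions $G_k:[0,\infty)\times[0,c_k]\to[0,\infty)$, nondecreasing in the second argument, with the following properties.*

*(a) $G_k(0,y)=y$ and $G_k(\tau,0)=0$. Moreover $G_k(\tau,c_k)\to0$ as $\tau\to\infty$.*

*(b) $G_k(\tau,y)\le G_j(\tau,y)$ whenever $k\le j$ and $y\le c_j$.*

*(c) Lemma 2.2 applies to $\psi=G_k(\tau,\cdot)$.*

*(d) If $r\in[0,1]$, $y,y'\in[0,c_k]$ and $y\le y'+h(\sigma_kr-b_k)$, then*
$$G_k(\tau,y)\le(1-\alpha)e^{-\tau}r+G_k(\tau+h,y').$$

*Proof.* We define $G_k$ for all real $y\le c_k$. For (d), put $y(s):=y-s(\sigma_kr-b_k)$ for $0\le s\le h$. Then $y(h)\le y'$, so $y(s)\le c_k$ throughout. By integration and monotonicity, it suffices to show that
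$$\frac{d}{ds}G_k(\tau+s,y(s))\ge-re^{-\tau-s}\qquad\text{almost everywhere.}\tag{10}$$

*Case A.* Let $G_k$ solve $\partial_\tau G_k=-\min(b_k,G_k)$ with $G_k(0,y)=y$. Property (a) is clear, and (b) follows from $b_j\le b_k$.

Put $\xi:=(y/b_k-1)_+$. Then $G_k=y-b_k\tau$ for $\tau\le\xi$, and $G_k=\min(y,b_k)e^{\xi-\tau}$ for $\tau\ge\xi$. Hence
$$\partial_yG_k=e^{-(\tau-\xi)_+},\qquad\partial_\tau G_k=-\min(y,b_k)\,\partial_yG_k.$$
The first derivative lies in $[0,1]$ and is nondecreasing in $y$, which gives (c).

Since $y\le c_k=b_k(1+t_k)$, we have $\xi\le t_k$, and so $\sigma_k\partial_yG_k\le e^{-\tau}$. Consequently
$$\partial_\tau G_k+(b_k-\sigma_kr)\,\partial_yG_k\ge-r\sigma_k\,\partial_yG_k\ge-re^{-\tau}.$$
This proves Eq. 10.

*Case M.* Put $\omega_k:=\sigma_k-b_k$, and define
$$\rho_k(s):=\min\{b_k,(e^{-s}-\omega_k)_+\},\qquad I_k(\tau):=\int_0^\tau\rho_k,\qquad G_k(\tau,y):=(y-I_k(\tau))_+.$$
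By Eq. 5, $I_k(\infty)=c_k$. This gives (a), and (c) is immediate.

For (b) we need $I_j\le I_k$. If $\omega_j\ge\omega_k$, then $\rho_j\le\rho_k$ everywhere. Suppose instead that $\omega_j<\omega_k$, and that $\rho_k(s)<\rho_j(s)$ for some $s$. For every $s'\ge s$ we then have $\rho_k(s')<b_j$ and $\rho_k(s')\le(e^{-s'}-\omega_j)_+$, so $\rho_k(s')\le\rho_j(s')$. Thus $I_k-I_j$ is first nondecreasing and then nonincreasing. It starts at $0$ and ends at $c_k-c_j\ge0$, so it is nonnegative.

For Eq. 10, the derivative is zero almost everywhere on the set where $G_k(\tau+s,y(s))=0$. Off this set $I_k(\tau+s)<c_k$, which forces $e^{-\tau-s}>\omega_k$. Then $\rho_k(\tau+s)=b_k-(\sigma_k-e^{-\tau-s})_+$, and the derivative equals
$$(\sigma_k-e^{-\tau-s})_+-\sigma_kr\ge-re^{-\tau-s}.\qquad\square$$

*Proof of Theorem 3.1(i).* A policy in $\Pi_m$ can count steps and play the maximizers of Eq. 3 at times $0,\ldots,m-1$. It then loses at most $\alpha^m$.

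For the second bound we apply Lemma 2.1 to $\hat\pi$ and $W_n(k,x):=G_k(nh,V_k(x))$. These functions are nonnegative and tend to $0$. The required inequality is trivial when $V_k(x)=0$. Otherwise, with $j$ and $a$ as in Eq. 9, properties (b), (d) and (c) give in turn
$$\begin{aligned}W_n(k,x)&\le G_j(nh,V_j(x))\\&\le(1-\alpha)\alpha^nr(x,a)+G_j\big((n+1)h,R(V_j|x,a)\big)\\&\le(1-\alpha)\alpha^nr(x,a)+R\big(W_{n+1}(j,\cdot)\,|\,x,a\big).\end{aligned}$$
Hence $D_\alpha(x,\hat\pi)\ge V_0(x)$ for every $x$.

The bound is trivial for $m=1$. For $m\ge2$, take $\eta=(\log m)/m$. If $h\le\eta$, Lemma 4.1 bounds the loss of $\hat\pi$ by $p+(1+2\log m)/m$. If $h>\eta$, the counting policy loses at most $\alpha^m<1/m$. □

## 5 Examples

This section proves Theorem 3.1(ii) and Corollary 3.1. We first use maps built from minima and maxima, and then approximate them by entropic maps.

### 5.1 A Waiting Game

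Choose positive integers $\ell$ and $K$ such that $\eta:=\ell h\le1$ and $e^{-K\eta}\le\eta$. We use the notation of Eq. 7 and put $d_k:=c_k-c_{k+1}\ge0$.

There are two absorbing states, $\top$ with reward $1$ and $\bot$ with reward $0$. For $0\le k<K$, stage $k$ consists of two states $x_k$ and $z_k$. We start in $x_0$ and set $x_K:=\bot$. The actions are *stay* and *leave*. Rewards depend on the state only, and *stay* has the following maps.

| State | Reward | $R(w\mid\cdot,\text{stay})$ |
|---|---|---|
| $x_k$ | $0$ | $\min\{w(x_k)+hb_k,\ w(z_k)\}$ |
| $z_k$, case A | $b_k/\sigma_k$ | $w(z_k)$ |
| $z_k$, case M | $1$ | $\max\{w(z_k)-h(\sigma_k-b_k),\ w(\bot)\}$ |

In both states of stage $k$, the action *leave* has the map
$$\min\{w(x_{k+1})+d_k,\ w(\top)\}.$$
All of these are prospect maps, and they are concave in case A.

**Lemma 5.1.** *The Markov policy that leaves at times $\ell-1,2\ell-1,\ldots$ and otherwise stays has value at least $1-3\eta-4/\ell$.*

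*Proof.* Let $u_k$ be its value in state $x_k$ at time $k\ell$. For $k\ell\le n<(k+1)\ell$ we have
$$(1-\alpha)\alpha^n=\int_{nh}^{(n+1)h}e^{-s}\,ds\ge h\sigma_k(1-\eta).$$

Unfold Eq. 2 over these $\ell$ steps, bounding each maximum from below by its first entry. The result is a minimum over paths of sums of rewards and additive constants. In both cases, a step $x_k\to x_k$ or $z_k\to z_k$ contributes at least $h(b_k-\eta\sigma_k)$. A path has at most two other steps, and their rewards are nonnegative. Since $b_k\le\sigma_k$,
$$u_k\ge\eta b_k-\eta\sigma_k(\eta+2/\ell)+\min\{u_{k+1}+d_k,\ \sigma_{k+1}\}.$$

As $b$ is nonincreasing, $\eta b_k+d_k\ge\sigma_k-\sigma_{k+1}$. The deficits $\Delta_k:=\sigma_k-u_k$ therefore satisfy
$$\Delta_k\le\eta\sigma_k(\eta+2/\ell)+\max\{\Delta_{k+1},\eta\},\qquad\Delta_K=\sigma_K\le\eta.$$
Since $\sum_k\eta\sigma_k\le1+\eta\le2$, we obtain $\Delta_0\le3\eta+4/\ell$. □

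The next proof uses the pigeonhole argument that is familiar from finite automata in repeated games (see e.g. [8]).

**Lemma 5.2.** *Every $\pi\in\Pi_m$ satisfies $D_\alpha(x_0,\pi)\le1-p+2mhK$.*

*Proof.* We show by backward induction on $k$ that
$$U_n^\pi(\mu,x_k)\le c_k+2mh(K-k)\qquad\text{for all }n,\mu.$$
This is clear for $k=K$, and $k=0$ is the claim because $c_0=1-p$.

Values can be bounded from above by following a single path. Under *stay*, along each of the moves $x_k\to x_k$, $x_k\to z_k$ and $z_k\to z_k$, the current value exceeds the next value by at most $h$. In case M this uses the fact that values are nonnegative and vanish at $\bot$. Under *leave*, along the move to $x_{k+1}$, the excess is at most $h+d_k$.

The three moves under *stay*, together with the memory updates of $\pi$, define a directed graph on the at most $2m$ pairs $(\mu,x_k)$ and $(\mu,z_k)$. Suppose that a pair at which $\pi$ leaves is reachable from the current pair. A shortest path to it has at most $2m$ vertices. So the value is at most
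$$2mh+d_k+c_{k+1}+2mh(K-k-1),$$
which is the required bound.

Otherwise $\pi$ stays along every path of the graph. We follow the loop at $x_k$ until time $\max(n,k\ell)$, which adds at most $k\ell hb_k=t_kb_k$, and then move to $z_k$.

In case A, the value of staying in $z_k$ from then on is at most $(b_k/\sigma_k)\sigma_k=b_k$. In case M, the value of staying from a time $n'\ge k\ell$ on is
$$\sup_{N\ge n'}\Big\{\sum_{i=n'}^N(1-\alpha)\alpha^i-(N-n')h(\sigma_k-b_k)\Big\}\le h+\int_{t_k}^\infty(e^{-s}-\sigma_k+b_k)_+\,ds.$$
In both cases the total is at most $\Lambda(t_k,b_k)+h=c_k+h$. □

### 5.2 Entropic Maps

We use the standard fact that entropic maps approach worst-case and best-case maps as $|\lambda|\to\infty$ (cf. [3]).

*Proof of Theorem 3.1(ii).* By Lemmas 5.1 and 5.2, every policy in $\Pi_m$ loses at least
$$p-3\eta-4/\ell-2mhK.\tag{11}$$
Let $\varepsilon:=\sqrt{mh}\le1/2$, and choose $\ell:=\lceil\varepsilon/h\rceil$ and $K:=\lceil\varepsilon^{-1}\log(1/\varepsilon)\rceil$. Then $\varepsilon\le\eta\le2\varepsilon$, $1/\ell\le\varepsilon$ and $e^{-K\eta}\le\eta$. So the quantity in Eq. 11 is at least $p-\varepsilon(11+2\log(1/\varepsilon))$, as claimed.

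Every nonlinear map of the example has the form
$$\min\{w(y)+g,\ w(y')\}\qquad\text{or}\qquad\max\{w(y)-g,\ w(y')\},\qquad g\ge0.$$
Replace it by the entropic map with $\lambda=-\theta$ or $\lambda=\theta$ respectively, giving $y$ and $y'$ probabilities in the ratio $e^{-\theta g}:1$. This changes the map by at most $(\log2)/\theta$, uniformly in $w$. The remaining maps are deterministic transitions and are already entropic.

For every $N$, the value of every policy then changes by at most $N(\log2)/\theta+\alpha^N$. We let $\theta\to\infty$ and then $N\to\infty$. □

*Proof of Corollary 3.1.* Only the lower bound for a fixed $\lambda_0<0$ remains to be shown. In our units the parameter is $-\theta$, where $\theta:=|\lambda_0|/(1-\alpha)$.

Take the example of case A, and replace each map $\min\{w(y)+g,w(y')\}$ by the entropic map with $Q(y)=e^{-\theta g}$ and $Q(y')=1-e^{-\theta g}$. Let $\Gamma$ be the sum of the constants $g$ collected along a path. The path contributes $e^{-\theta(Z+\Gamma)}$ to $\mathbb Ee^{-\theta Z}$, multiplied by a factor $1-e^{-\theta g}$ for each move to a second entry $y'$.

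The policy of Lemma 5.1 has at most $(2\ell)^K$ paths, and $Z+\Gamma\ge1-3\eta-4/\ell$ on each of them. Its entropic value is therefore at least
$$1-3\eta-4/\ell-K\log(2\ell)/\theta.$$

For $\pi\in\Pi_m$, the proof of Lemma 5.2 gives one path with $Z+\Gamma\le1-p+2mhK$. Its only moves to second entries are at most $K$ moves $x_k\to z_k$. Since $\theta h\ge|\lambda_0|$, each has a factor of at least $1-e^{-|\lambda_0|b_K}$. Hence
$$D_\alpha(x_0,\pi)\le1-p+2mhK-K\log\big(1-e^{-|\lambda_0|b_K}\big)/\theta.$$

Fix $\eta_0\in(0,1/2)$, and take $\ell=\lceil\eta_0/h\rceil$ and $K=\lceil\eta_0^{-1}\log(1/\eta_0)\rceil$. As $m(1-\alpha)\to0$, the difference of the two bounds tends to $p-3\eta_0$. Since $\eta_0$ is arbitrary, the proof is complete. □

**Remarks.** The lower bounds do not require $m\to\infty$, so they cover stationary policies.

Theorem 3.1(ii), case A, also holds for policies that draw $(a,\mu')$ at random, provided that the exponential utility is taken over these draws as well. Indeed, the most likely choice has probability at least $1/(2m)$. Always making that choice loses at most $N\log(2m)/\theta+\alpha^N$, which vanishes in the limit taken above. We make no claim for randomization that is averaged outside the map, as in Assumption 3.1 of [10].

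## 6 Stationary Policies

Throughout this section $R$ is risk-averse, $x$ is the initial state, and $v:=D^*_\alpha(x)$.

### 6.1 Discounting Outside the Map

**Theorem 6.1.** *We have*
$$v^2/2\le J^*_\alpha(x)\le D_\alpha(x,f_J)\le v.$$
*In particular, $f_J$ loses at most $1/2$. For every $v_0\in(0,1]$ there are risk-averse examples with $\alpha\to1$, $v\to v_0$ and $D_\alpha(x,f_J)\to v_0^2/2$.*

The middle inequality extends the Jensen argument of [11] from entropic to concave maps. The first inequality is what turns it into a guarantee.

*Proof.* By Lemma 2.2, $\alpha^{n+1}R(J^*_\alpha|y,a)\le R(\alpha^{n+1}J^*_\alpha|y,a)$. So Lemma 2.1 applies to $f_J$ with $W_n=\alpha^nJ^*_\alpha$, and gives the middle inequality. The last inequality is trivial.

For the first, put $Y_n:=U_n^2/(2\alpha^n)$. Let $a$ attain the maximum in Eq. 3 at $(n,y)$, and let $u:=R(U_{n+1}|y,a)$. Since $0\le u\le U_n(y)\le\alpha^n$,
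$$Y_n(y)\le(1-\alpha)\alpha^nr(y,a)+\alpha\,\frac{u^2}{2\alpha^{n+1}}\le(1-\alpha)r(y,a)+\alpha R(Y_{n+1}|y,a).$$
The second step is Lemma 2.2 for $\psi(z)=z^2/(2\alpha^{n+1})$ on $[0,\alpha^{n+1}]$. Comparison with Eq. 4 gives $\max(Y_n-J^*_\alpha)\le\alpha\max(Y_{n+1}-J^*_\alpha)$. These quantities are bounded, so $Y_0\le J^*_\alpha$.

For sharpness, take integers $0\le n_0<n_1$ and a chain $x=s_0,s_1,\ldots,s_{n_1}=\bot$ with zero rewards. The map at $s_n$ is
$$\min\{w(s_{n+1})+g_n,\ w(\top)\},$$
where $g_n:=(1-\alpha)\alpha^{n+1}$ for $n\ge n_0$ and $g_n:=0$ otherwise. The chain has conventional value $\sum_ng_n=\alpha^{n_0+1}-\alpha^{n_1+1}$. Under Eq. 4 its value is at most
$$\sum_{n<n_1}\alpha^{n+1}g_n<\gamma:=\frac{\alpha^{2(n_0+1)}}{1+\alpha}.$$

Add a second action at $s_0$ that pays the reward $\gamma$ forever. Then $f_J$ selects this action and obtains $\gamma$. Now let $\alpha\to1$, $\alpha^{n_0+1}\to v_0$ and $\alpha^{n_1}\to0$. □

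### 6.2 The Optimal Order

**Theorem 6.2.** *Some stationary policy $f$ satisfies $D_\alpha(x,f)\ge v^{3/2}/6$. Conversely, for every $v_0\in(0,1)$ and every $\alpha$ with $\alpha^3\ge v_0$, there is a risk-averse example in which $\alpha^2v_0\le v\le v_0$ and every $f\in\Pi_1$ has $D_\alpha(x,f)\le v_0^{3/2}/\alpha$.*

At each state we rank the possible dates and play the action that is optimal at the best one. Ranking is a classical way to obtain positional strategies in games on graphs (cf. [4]). The work here lies in the choice of the rank.

*Proof.* We may assume $q:=v/2>0$. Put $\bar u:=\min\{(u-q)_+,\sqrt q\}$, and let $A$ be the function with $A(0)=0$ and $A'(u)=2\bar u$. For $\sigma,s\in(0,1]$, define
$$B(z,s):=\frac12\int_0^z\min\Big\{\frac{s}{\sqrt q},\ \max\Big(1,\sqrt{q/\zeta}\Big)\Big\}\,d\zeta,\qquad\psi_{\sigma,s}(u):=B\big(A(u)/\sigma,\,s\big).$$

On $[0,\sigma]$, differentiation gives
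$$\psi'_{\sigma,s}(u)=\frac1\sigma\min\Big\{\frac{s\bar u}{\sqrt q},\ \max\big(\bar u,\sqrt{q\sigma}\big)\Big\}.$$
This derivative is nonnegative, nondecreasing and at most $s/\sigma$. It is also at most $1$, because $\bar u>0$ implies $q<u\le\sigma$. Substituting $\zeta\mapsto\zeta/\alpha$ in the integral shows that $B(z,s)\le B(z/\alpha,\alpha s)$. Hence $\psi_{\sigma,s}\le\psi_{\alpha\sigma,\alpha s}$ on $[0,\alpha\sigma]$.

For each state $y$, let
$$Y(y):=\max_nA(U_n(y))/\alpha^n.$$
Only finitely many terms are nonzero. Choose a maximizing $n$, and let $f(y)$ attain the maximum in Eq. 3 at $(n,y)$.

Put $W_i(y):=B(Y(y),\alpha^i)$, which tends to $0$ as $i\to\infty$. Write $\sigma=\alpha^n$, $s=\alpha^i$, $r=r(y,f(y))$ and $u=R(U_{n+1}|y,f(y))\in[0,\alpha\sigma]$. The properties above and Lemma 2.2 give
$$\begin{aligned}W_i(y)&=\psi_{\sigma,s}\big(u+(1-\alpha)\sigma r\big)\\&\le(1-\alpha)sr+\psi_{\alpha\sigma,\alpha s}(u)\\&\le(1-\alpha)sr+R(W_{i+1}|y,f(y)).\end{aligned}$$
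By Lemma 2.1,
$$D_\alpha(x,f)\ge B(A(v),1)=B(q^2,1)=q^{3/2}/2\ge v^{3/2}/6.$$

For the converse, choose $n\ge3$ with $\alpha^{n+1}<v_0\le\alpha^n$. The only decision is made at a state $z$ with reward $0$. Action 1 has the map $\min\{w(\top),w(\bot)+v_0\}$. Action 2 leads to an absorbing state with reward $\sqrt{v_0}$. The initial state has reward $0$ and the concave map
$$\min\big\{\sqrt{v_0}\,w(z)+(1-\sqrt{v_0})\,w(\bot),\ \ w(s_1)\big\},$$
where $s_1$ begins a deterministic chain with zero rewards that reaches $z$ at time $n-1$.

Playing action 2 at time $1$ and action 1 at time $n-1$ gives $\min\{\alpha^2v_0,v_0\}$. The first entry of the minimum never exceeds $v_0$, so $\alpha^2v_0\le v\le v_0$. Always playing action 1 makes the first entry at most $v_0^{3/2}$. Always playing action 2 makes the second entry $\alpha^n\sqrt{v_0}\le v_0^{3/2}/\alpha$. □

**Remarks.** The last example is not entropic, and we do not claim that the exponent $3/2$ is optimal for exponential utility alone. For the additive loss of stationary policies, Theorems 3.1 and 6.1 give
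$$0.4036\ldots\le\sup_\alpha P_A(\alpha,1)\le1/2.$$
The exact value remains open.
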